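# Neural Network Inversion of Nonlinear Johnson–Lindenstrauss Embeddings with Applications to Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse problem with a Lipschitz inverse can be solved by a neural network of size exponential in the intrinsic dimension of the data. For linear compressed sensing this estimate is far too large: if the measurements preserve distances between sparse vectors up to a factor $1\pm\rho$, with $\rho$ a small constant, then polynomial size suffices. We determine what the same hypothesis gives when the measurements are nonlinear. For $s$-sparse signals in $\mathbb R^N$ with $N\gg s$, we show that the worst-case size of an inverting ReLU network is $(N/s)^{\Theta(\rho^2s)}$, up to polynomial factors and a power of $\log(1/\rho)$ in the exponent. These bounds are unconditional and concern networks that may call the forward map. If injective one-way functions exist, then a superpolynomial lower bound holds for forward maps that are themselves polynomial-size ReLU networks, whenever $\rho=s^{-\gamma}$ with $\gamma<1/2$. Thus the distortion that guarantees a small inverse drops from a constant to $s^{-1/2}$ when linearity is removed.

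## 1 Introduction

Neural networks are widely used to recover a signal $x$ from measurements $y=F(x)$, and one would like to know how large they must be. Karnik, Wang and Iwen [1] gave a general estimate. Their forward map $F$ may be linear or nonlinear, and they assume only that it has a Lipschitz inverse. They compress the observations with a Johnson–Lindenstrauss (JL) embedding and interpolate the inverse on a grid. The resulting network has size exponential in the intrinsic dimension of the problem.

Consider their first example, in which $x$ lies in the set $\Sigma_s\subset\mathbb R^N$ of $s$-sparse vectors and $F$ is a matrix with the restricted isometry property. Their bound is exponential in $s\log(N/s)$, whereas unrolling a thresholding iteration gives a network of polynomial size. The iteration uses three facts that the general estimate ignores: $F$ is cheap to evaluate, $F$ is itself a JL embedding of the sparse vectors, and $F$ is linear.

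This suggests the following question. *If the forward map is cheap to evaluate and is a JL embedding of the sparse vectors, but is not linear, how large must an inverting network be?* Counting Lipschitz functions does not answer it, because here the inverse has a short description, namely $F$.

We show that the exponential size in [1] is necessary at every fixed distortion $\rho$, however small. The exponent is essentially the intrinsic dimension multiplied by $\rho^2$.

## 2 Main Results

We first fix terminology. Unmarked norms are Euclidean, $N\ge 2s$, and $c,C$ denote positive absolute constants. A map $F:\mathbb R^N\to\mathbb R^m$, not necessarily linear, is a *$\rho$-JL embedding* of $\mathcal S$ if
$$(1-\rho)\|x-x'\|\le\|F(x)-F(x')\|\le(1+\rho)\|x-x'\|\quad\text{for all }x,x'\in\mathcal S .$$
Throughout, the parameter $\rho$ satisfies $0<\rho\le 1/2000$.

A *ReLU network* is a directed acyclic graph in which each node computes an affine function of its predecessors, possibly followed by a ReLU. It has *size* at most $W$ if it has at most $W$ nodes and edges, inputs and outputs included, and all parameters have magnitude at most $2^W$. There is no restriction on depth.

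A *network with $F$-gates* may also apply $F$ to any $N$ nodes, obtaining $m$ new nodes at the cost of $N+m$ edges. This models architectures that contain the forward operator, and it makes $F$ cheap by definition. A network $\Psi$ *$\epsilon$-inverts* $F$ if $\|\Psi(F(x))-x\|\le\epsilon$ for all $x\in\Sigma_s$ with $\|x\|\le1$.

Finally, let $1\le\kappa\le s/20$ be an integer and put $\ell=\lfloor 8s/\kappa\rfloor+1$. A family $(\Gamma_z)_{z\in\mathcal Z}$ of $s$-element subsets of $[N]$ is *$\kappa$-expanding* if
$$\Big|\bigcup_{z\in Z}\Gamma_z\Big|\ge(s-\kappa)|Z|\quad\text{whenever }|Z|\le\ell .$$

**Contributions and Related Work:** We prove nearly matching upper and lower bounds on the size of networks that invert nonlinear JL embeddings of sparse vectors.

Blumensath [2] suggested that bi-Lipschitz continuity might replace linearity in compressed sensing. He extended iterative hard thresholding [3] to maps whose Jacobians are restricted isometries and whose linearization error is small. Keriven and Gribonval [4] showed that a nonlinear lower restricted isometry property yields a robust decoder, without bounding its cost. Our results show that preservation of distances alone does not make such a decoder efficient.

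On the negative side, inverting a ReLU network that is supplied as part of the input is computationally hard [5, 6]. The closest earlier work we know is that of Pareek and Risteski [7], who used one-way permutations to obtain generators that need large encoders. Their hard generators are non-invertible, and they show that suitably "strongly invertible" ones have small encoders. None of these hardness results provides a restricted isometry, which is the main difficulty here.

Our construction uses the Lovász extension [8] and the monotonicity of parametric submodular optimization [9]. Its closure operation is in the spirit of Hajek's load balancing [10] and Hrushovski's predimension closure [11]. The explicit set systems come from [12, 13], and the counting argument for permutations is that of [14, 15].

Our main technical theorem says that a large family of sparse vectors can be relabeled arbitrarily while all distances between sparse vectors are nearly preserved. See Appendix A for the proof.

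**Theorem 1.** *Let $(\Gamma_z)_{z\in\mathcal Z}$ be $\kappa$-expanding, let $u_z=\mathbf 1_{\Gamma_z}/\sqrt s$, and let $\mathcal Z_0\subseteq\mathcal Z$. There are functions $t_z:\Sigma_{2s}\to\mathbb R$, $z\in\mathcal Z_0$, at most $Cs^2$ of which are nonzero at any point, with the following property. For every injection $\pi:\mathcal Z_0\to\mathcal Z$, the map*
$$E_\pi(x)=\Big(x-\sum_z t_z(x)u_z,\ \sum_z t_z(x)u_{\pi(z)}\Big)\in\mathbb R^{2N}\tag{1}$$

*(a) satisfies $E_\pi(0)=0$ and $E_\pi(u_z)=(0,u_{\pi(z)})$ for $z\in\mathcal Z_0$;*

*(b) is a $C\sqrt{\kappa/s}\,\log^3(s/\kappa)$-JL embedding of $\Sigma_{2s}$;*

*(c) has its image in a union of $(N+1)^{8s}$ subspaces of dimension at most $2s$.*

*Remark 1.* By (a), inverting $E_\pi$ requires inverting $\pi$. Evaluating $E_\pi$ requires only $Cs^2$ values of $\pi$.

*Remark 2.* The natural choice of $t_z(x)$ is a trimmed mean of $x$ over $\Gamma_z$. The obstacle is that one coordinate can lie in many sets $\Gamma_z$ and move all their trimmed means at once. The proof fills in such coordinates in advance, and then corrects for the filling recursively.

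### 2.1 Expanding families

We use one random family and one algebraic family. See Appendix B for the proofs.

**Proposition 1.** *Let $q=\lfloor N/s\rfloor$. If $q\ge C$ and $q^{9/10}\ge25(s/\kappa)^2$, then there is a $\kappa$-expanding family with at least $q^{\kappa/20}$ members.*

**Proposition 2** (from [12, 13]). *Fix an integer $p\ge1$. Let $q\ge s$ be a power of two with $sq^p\le N$, let $h=\lceil\ell^{1/p}\rceil$, and suppose $\nu=\lfloor\kappa/(hp)\rfloor\ge2$. There is a $\kappa$-expanding family indexed by the strings of $\nu\log_2q$ bits for which Boolean circuits of size $\mathrm{poly}(N)$ can*

*(a) compute $\Gamma_z$ from $z$;*

*(b) list, for a given set $X$ with $|X|\le8s$, all $z$ such that $|\Gamma_z\cap X|>3\kappa$.*

### 2.2 Exact ReLU networks for Lovász extensions

Let $\varphi$ be a vector-valued function on the subsets of $[N]$ of size at most $4s$, with $\varphi(\emptyset)=0$. Its *Lovász extension* to nonnegative $x\in\Sigma_{4s}$ is
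$$\widehat\varphi(x)=\int_0^\infty\varphi(\{j:x_j>\tau\})\,d\tau .$$
The functions $t_z$ are built from such extensions. Since the JL inequality must hold at arbitrarily small distances, we need to implement them exactly. See Appendix C for the proof.

**Proposition 3.** *If $\varphi$ takes nonnegative integer values and is computed by a Boolean circuit of size $V$, then $\widehat\varphi$ is computed exactly by a bias-free ReLU network of size $\mathrm{poly}(N,V)$.*

### 2.3 Bounds on the size of the inverse

We begin with the upper bound, which is proved in Appendix D.

**Theorem 2.** *For $\epsilon\in(0,1)$ there is a single network with $F$-gates, of size at most*
$$(mN)^C\Big(\frac{N}{\rho^2s}\Big)^{C\rho^2s}\log\frac2\epsilon ,$$
*that $\epsilon$-inverts every $\rho$-JL embedding $F:\mathbb R^N\to\mathbb R^m$ of $\Sigma_{2s}$.*

Combining Theorem 1 with Proposition 1 shows that this is nearly optimal, even if the architecture and the weights are tailored to $F$. The proof is in Appendix E.

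**Theorem 3.** *Let $N\ge C\rho^{-5}s$. There is a Lipschitz map $F:\mathbb R^N\to\mathbb R^m$, with $m\le C\rho^{-2}s\log N$, that is a $\rho$-JL embedding of $\Sigma_{2s}$ and has the following property. Every network with $F$-gates that $\frac14$-inverts $F$ has size at least*
$$(N/s)^{\,c\rho^2s/\log^6(1/\rho)}.$$

Using Propositions 2 and 3 instead, we can make the forward map an ordinary small network. The proof is in Appendix F.

**Theorem 4.** *For every $\delta\in(0,1)$ there is a constant $K$ such that the following holds whenever $\rho^{2+\delta}s\ge K$ and $N\ge s^K$. Let $\pi$ be an injective map computed by a Boolean circuit of size $V$, with input and output lengths at most $K^{-1}\rho^{2+\delta}s\log N$. Then there is a bias-free ReLU network $F:\mathbb R^N\to\mathbb R^m$ of size at most $(NV)^K$, with $m\le C\rho^{-2}s\log N$, such that*

*(a) $F$ is a $\rho$-JL embedding of $\Sigma_{2s}$;*

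*(b) if a ReLU network of size $W$ $\frac14$-inverts $F$, then a Boolean circuit of size $W^K$ inverts $\pi$ on its range.*

## 3 Applications to Inverse Problems

For ordinary networks, our lower bounds rest on a standard hypothesis. It is used only in Corollary 1(b).

**Assumption 1** (injective one-way functions): Some polynomial-size family of injective Boolean circuits has no polynomial-size family of inverters.

**Sparse recovery:** The results above locate the distortion at which small forward maps cease to have small inverses.

**Corollary 1.** *Fix $\gamma>0$, and let $\rho=s^{-\gamma}$ with $s\to\infty$. Consider ReLU networks of size $\mathrm{poly}(N)$ that are $\rho$-JL embeddings of $\Sigma_{2s}$.*

*(a) If $\gamma\ge\frac12$, all of them can be $\epsilon$-inverted by ReLU networks of size $\mathrm{poly}(N)\log(2/\epsilon)$.*

*(b) If $\gamma<\frac12$ and Assumption 1 holds, some family of them, with $N=\mathrm{poly}(s)$, cannot be $\frac14$-inverted by ReLU networks of polynomial size.*

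For (a), substitute the forward network for each gate in Theorem 2. For (b), choose $\delta$ with $\gamma(2+\delta)<1$, and apply Theorem 4 with $s$ a sufficiently large power of the output length of $\pi$.

We can now return to the estimate in [1]. Fix $\rho$ and $\epsilon\le\frac14$, and let $N\ge s^2$ with $s$ large. The maps in Theorem 3 take $m=O(s\log N)$ measurements and have an inverse with Lipschitz constant $1/(1-\rho)$. The construction of [1] inverts them with size $\exp(O(m\log m))$, while Theorem 3 requires size $\exp(\Omega(m))$. That general estimate is therefore optimal up to a logarithm in the exponent, even among networks that can call $F$.

**Recovery without preprocessing:** An algorithm that learns about $F$ only by evaluating it is easier to defeat than a network, since a single hidden vector suffices. In this model the logarithmic loss disappears. See Appendix G for the proof.

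**Proposition 4.** *Let $\rho^2s\ge C$ and $N\ge C\rho^{-5}s$. Consider randomized algorithms that recover $x$ from $F(x)$ to within $\frac14$, with probability at least $\frac12$, for every $\rho$-JL embedding $F$ of $\Sigma_{2s}$ and every $x\in\Sigma_s$ with $\|x\|\le1$. The optimal worst-case number of evaluations of $F$ is $(N/s)^{\Theta(\rho^2s)}$.*

**Rank-one recovery:** The other examples in [1], blind deconvolution and matrix completion, have low-rank unknowns. The obstruction appears already at rank one. See Appendix H for the proof.

**Proposition 5.** *There is a $\rho$-JL embedding $F$ of the $n\times n$ matrices of rank at most two, in the Frobenius norm, such that every network with $F$-gates that recovers all unit-norm rank-one matrices to within $\frac14$ has size at least $\exp(c\rho^2n)$.*

## 4 Conclusions, Limitations, and Discussion

For linear measurements, a small constant distortion makes sparse recovery both stable and efficient. For nonlinear measurements it guarantees only stability. A guarantee of efficiency requires distortion about $s^{-1/2}$, or further structure such as the linearization hypothesis of [2].

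The exponents in Theorems 2 and 3 differ by a factor $\log^6(1/\rho)$, and we do not know whether it can be removed. We have not proved an upper bound matching Proposition 5. Our constants are large, and the lower bounds use the mild restriction on weights in the definition of size. Finally, both the forward maps and the hard signals are designed for the purpose, so the results do not rule out small networks for a particular physical model.

## A Proof of Theorem 1

We first isolate the two estimates that the functions $t_z$ must satisfy.

**Lemma 1.** *Let $(u_z)$ and $(u'_z)$ be families of unit vectors, each with pairwise inner products at most $\mu$ in magnitude. Let $t_z$ be real functions, and set $E(x)=(x-\sum t_z(x)u_z,\sum t_z(x)u'_z)$. Given $x,x'$, write $\Delta=x-x'$ and $d_z=t_z(x)-t_z(x')$. If*
$$\max_z|d_z-\langle u_z,\Delta\rangle|\le\alpha\|\Delta\|\quad\text{and}\quad\sum_z|d_z|\le B\|\Delta\|,\tag{2}$$
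*then $\big|\|E(x)-E(x')\|^2-\|\Delta\|^2\big|\le(2\alpha B+2\mu B^2)\|\Delta\|^2$.*

*Proof.* Both $\|\sum d_zu_z\|^2$ and $\|\sum d_zu'_z\|^2$ are within $\mu(\sum|d_z|)^2$ of $\sum d_z^2$. Expanding the square shows that $\|E(x)-E(x')\|^2$ is within $2\mu B^2\|\Delta\|^2$ of $\|\Delta\|^2+2\sum d_z(d_z-\langle u_z,\Delta\rangle)$. Now apply (2). ∎

From here on, $z$ ranges over $\mathcal Z_0$. Put $k=5\kappa$, call $z$ *active* for a set $X$ if $|\Gamma_z\cap X|>k$, and define
$$G(X)=\sum_z(|\Gamma_z\cap X|-k)_+ .$$
The function $G$ is increasing. Each summand is a convex function of a cardinality, so $G$ is also supermodular.

Expansion says that for $|Z|\le\ell$, the sets $\Gamma_z$, $z\in Z$, contain at most $\kappa|Z|$ repetitions of points. Hence
$$\sum_{z\in Z}|\Gamma_z\cap X|\le|X|+\kappa|Z|.\tag{3}$$
If $|X|\le8s$, then $\ell$ active indices would give $4\kappa\ell<8s$, which is false. So fewer than $\ell$ indices are active, and (3) gives
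$$G(X)\le|X|\qquad(|X|\le8s).\tag{4}$$

For $|Y|\le4s$ and $\Lambda\ge3$, let
$$v_\Lambda(Y)=\max\{G(X)-\Lambda|X\setminus Y|:\ X\supseteq Y,\ |X|\le8s\}.$$

**Lemma 2.** *There is a largest maximizer $X_\Lambda(Y)$. It increases with $Y$, decreases with $\Lambda$, and satisfies $X_\Lambda(\emptyset)=\emptyset$ and $X_\Lambda(\Gamma_z)=\Gamma_z$. Moreover, let $\Lambda$ be uniform on $[\lambda,2\lambda]$ with $\lambda\ge3$, and let $Y'=Y\cup\{j\}$ with $j\notin Y$ and $|Y'|\le4s$. Then*
$$\mathbb E\big[|X_\Lambda(Y')|-|X_\Lambda(Y)|\big]\le2,\qquad \mathbb E\big[G(X_\Lambda(Y'))-G(X_\Lambda(Y))\big]\le4\lambda .\tag{5}$$

*Proof.* The maximum is nonnegative. By (4), every maximizer therefore has $|X\setminus Y|\le|Y|/(\Lambda-1)\le|Y|/2$. This settles the case $Y=\emptyset$.

Let $X$ and $X'$ be maximizers for $(Y,\Lambda)$ and $(Y',\Lambda')$, where $Y\subseteq Y'$ and $\Lambda\ge\Lambda'$. Then $|X\cup X'|\le8s$. Supermodularity, followed by comparison of $X$ with $X\cap X'$, gives
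$$G(X\cup X')-G(X')\ge G(X)-G(X\cap X')\ge\Lambda|X\setminus X'|\ge\Lambda'|X\setminus X'|.$$
So $X\cup X'$ is a maximizer for $(Y',\Lambda')$. This proves the existence of a largest maximizer and both monotonicity claims.

Next let $X=\Gamma_z\cup H$, with $H$ disjoint from $\Gamma_z$, and suppose that $i$ indices other than $z$ are active. If $i=0$, then $G(X)=s-k$. Otherwise (3) gives
$$G(X)\le s-k+|H|+\kappa(i+1)-ki\le s-k+|H|.$$
Since $\Lambda>1$, the only maximizer has $H=\emptyset$.

To prove (5), set
$$f(\Lambda)=v_\Lambda(Y')-v_\Lambda(Y),\qquad D_\Lambda=|X_\Lambda(Y')|-|X_\Lambda(Y)|\ge0.$$
Using $X_\Lambda(Y)\cup\{j\}$ as a competitor for $Y'$, and $X_\Lambda(Y')$ as a competitor for $Y$, gives $0\le f(\Lambda)\le\Lambda$. The function $\Lambda\mapsto v_\Lambda(Y)$ is continuous and piecewise linear, with slope $-|X_\Lambda(Y)\setminus Y|$. Hence $f'=1-D_\Lambda$ almost everywhere, and
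$$\mathbb E D_\Lambda=1+\frac{f(\lambda)-f(2\lambda)}{\lambda}\le2 .$$
The increment of $G$ in (5) equals $f(\Lambda)+\Lambda(D_\Lambda-1)\le2\lambda D_\Lambda$, which gives the second bound. ∎

Fix $\lambda\ge3$, with $\Lambda$ uniform on $[\lambda,2\lambda]$. Let $P$, $a_z$ and $b_z$ be the Lovász extensions of
$$\mathbb E\,\mathbf 1_{X_\Lambda(Y)},\qquad \mathbb E\,(|\Gamma_z\cap X_\Lambda(Y)|-k)_+,\qquad \mathbb E\min\{|\Gamma_z\cap X_\Lambda(Y)|,k\},$$
respectively. Put $R(x)=P(x)-x$. Then $R(x)\ge0$ and $\langle\mathbf 1_{\Gamma_z},P(x)\rangle=a_z(x)+b_z(x)$.

**Lemma 3.** *For nonnegative $x,x'\in\Sigma_{2s}$,*

*(a) $\|R(x)-R(x')\|\le\frac52\|x-x'\|$;*

*(b) $\sum_z|a_z(x)-a_z(x')|\le4\lambda\|x-x'\|_1$;*

*(c) $|b_z(x)-b_z(x')|\le\sqrt{2k}\,\|x-x'\|$;*

*(d) $|\operatorname{supp}R(x)|\le|\operatorname{supp}x|/(\lambda-1)$.*

*Proof.* The segment from $x$ to $x'$ is supported on at most $4s$ coordinates. Fix an ordering $j_1,j_2,\dots$ of them and let $Y_i=\{j_1,\dots,j_i\}$. On the cone where the entries decrease in this order, a Lovász extension $\widehat\varphi$ is linear, with columns $\varphi(Y_i)-\varphi(Y_{i-1})$. Since $\widehat\varphi$ is continuous, it suffices to bound these matrices. Their entries are nonnegative by Lemma 2.

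For $P$, the column sums are at most $2$ by (5), and the row sums telescope to at most $1$. Schur's test bounds the operator norm by $\sqrt2$, which proves (a). For $(a_z)_z$, the column sums are at most $4\lambda$, which proves (b). For $b_z$, the entries are at most $2$ and sum to at most $k$, which proves (c).

For (d), let $Y_1\subset\dots\subset Y_n$ be the nonempty level sets of $x$. Put $X_0=\emptyset$, $X_i=X_\lambda(Y_i)$ and $H_i=X_i\setminus(X_{i-1}\cup Y_i)$. Comparing $X_i$ with $X_{i-1}\cup Y_i$ gives $\lambda|H_i|\le G(X_i)-G(X_{i-1})$. The disjoint union $H=\bigcup H_i$ contains every $X_i\setminus Y_i$. Summing and using (4) gives
$$\lambda|H|\le|X_n|\le|\operatorname{supp}x|+|H|.$$
Since $X_\Lambda\subseteq X_\lambda$, the vector $R(x)$ is supported on $H$. ∎

We now iterate. Define
$$r_0=1,\qquad r_{i+1}=2r_i^{7/5},\qquad \lambda_i=1+2r_i^{2/5},$$
so that $\log_2r_i=\frac52((7/5)^i-1)$. Let $I$ be the first index with $2s/r_I\le k$. Since $(7/5)^3>5/2$, we have $(5/2)^I\le C\log^3(s/\kappa)$.

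Write $P_i,R_i,a_{i,z},b_{i,z}$ for the maps with parameter $\lambda_i$. For nonnegative $x\in\Sigma_{2s}$, set
$$x^0=x,\qquad x^{i+1}=R_i(x^i),\qquad g_z(x)=\sum_{i<I}(-1)^ia_{i,z}(x^i).$$
By Lemma 3, $x^i$ has at most $2s/r_i$ nonzero entries and is a $(5/2)^i$-Lipschitz function of $x$. Telescoping $x^i=P_i(x^i)-x^{i+1}$ gives
$$\langle\mathbf 1_{\Gamma_z},x\rangle-g_z(x)=\sum_{i<I}(-1)^ib_{i,z}(x^i)+(-1)^I\langle\mathbf 1_{\Gamma_z},x^I\rangle .$$
By Lemma 3(c), and because $x^I$ is $k$-sparse, the right side is $C(5/2)^I\sqrt k$-Lipschitz. By Lemma 3(b) and Cauchy–Schwarz,
$$\sum_z|g_z(x)-g_z(x')|\le\sum_i4\lambda_i\sqrt{\frac{4s}{r_i}}\Big(\frac52\Big)^i\|x-x'\|\le24\sqrt s\,\|x-x'\|\sum_{i\ge0}\Big(\frac52\Big)^ir_i^{-1/10}.$$
The last series converges because $r_i$ grows doubly exponentially.

For general $x\in\Sigma_{2s}$, with positive and negative parts $x_+$ and $x_-$, define
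$$t_z(x)=\frac{\sqrt s}{s-k}\big(g_z(x_+)-g_z(x_-)\big).$$
The two estimates give (2) with $\alpha=C\sqrt{\kappa/s}\log^3(s/\kappa)$ and $B=C$. Two sets of the family share at most $2\kappa$ points, so Lemma 1 applies with $\mu=2\kappa/s$. This proves (b).

At $x=u_z$, Lemma 2 gives $x^1=0$, and $z$ is the only active index for $\Gamma_z$. So $t_z(u_z)=1$ and the other $t_{z'}(u_z)$ vanish. Also $t_z(0)=0$. This proves (a).

If $a_{i,z}(x^i)\ne0$, then $z$ is active for $X_{\lambda_i}(\operatorname{supp}x^i)$. Hence at most $2I\ell\le Cs^2$ of the $t_z(x)$ are nonzero.

Finally, record the supports of all the vectors $(x_\pm)^i$, $i<I$, each in decreasing order of the entries. Since $r_i\ge2^i$, there are at most $(N+1)^{8s}$ records. On the vectors with a given record, $E_\pi$ agrees with a linear function of at most $2s$ coordinates. This proves (c). ∎

## B Proofs of Propositions 1 and 2

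For Proposition 1, take $s$ disjoint blocks of size $q$. Form $M=\lceil q^{\kappa/20}\rceil$ independent sets, each containing one uniform point from each block. Reveal the points of $i\le\ell$ given sets one at a time. Each repeats an earlier point with conditional probability at most $\ell/q$. Since $\ell\le9s/\kappa$, the probability of at least $\kappa i$ repetitions is at most
$$\binom{si}{\kappa i}\Big(\frac\ell q\Big)^{\kappa i}\le\Big(\frac{25s^2}{\kappa^2q}\Big)^{\kappa i}\le q^{-\kappa i/10}.$$
For $q\ge C$ we have $\sum_{i\ge1}M^iq^{-\kappa i/10}<1$, so some outcome is $\kappa$-expanding. ∎

For Proposition 2, fix an irreducible polynomial $\chi$ of degree $\nu$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $\nu$, put $f_i=f^{h^i}\bmod\chi$, and consider the points $(y,f_0(y),\dots,f_{p-1}(y))$, $y\in\mathbb F_q$. Theorem 3.3 of [12] states that any $i\le h^p$ such polynomials produce at least $(q-(\nu-1)(h-1)p)\,i$ distinct points. Thus there are at most $\kappa i$ repetitions.

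Define $\Gamma_f$ by restricting $y$ to $s$ fixed field elements. This cannot increase the number of repetitions, and $h^p\ge\ell$, so the family is $\kappa$-expanding. Part (a) is finite field arithmetic.

For (b), we have $|X|\le8s<\kappa h^p$. Linear algebra therefore finds a nonzero polynomial $Q(y,w_0,\dots,w_{p-1})$ vanishing on $X$, of degree less than $\kappa$ in $y$ and less than $h$ in each $w_i$. If $|\Gamma_f\cap X|>3\kappa$, then $Q(y,f_0(y),\dots,f_{p-1}(y))$ vanishes identically, since its degree is less than $2\kappa$.

This identity persists after we divide $Q$ by the largest possible power of $\chi(y)$. Reducing modulo $\chi$, we find that $f$ is a root of $Q(y,w,w^h,\dots,w^{h^{p-1}})$. This is a nonzero polynomial in $w$, of degree less than $h^p$, over the field $\mathbb F_q[y]/(\chi)$. In characteristic two its roots can be found in polynomial time [16]. We test each root. ∎

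## C Proof of Proposition 3

Minima and maxima of two numbers are bias-free ReLU networks. A sorting network therefore computes the ordered entries $x_{(1)}\ge\dots\ge x_{(N)}$. Set $x_{(N+1)}=0$ and $\gamma_i=x_{(i)}-x_{(i+1)}$. Coordinatewise,
$$\min\{x,x_{(i)}\}-\min\{x,x_{(i+1)}\}=\gamma_i\mathbf 1_{Y_i},\qquad Y_i=\{j:x_j>x_{(i+1)}\}.$$
Run the Boolean circuit on this vector, representing true by $\gamma_i$, AND by a minimum, and NOT by subtraction from $\gamma_i$. Summing the output digits with their binary weights gives $\gamma_i\varphi(Y_i)$, also when $\gamma_i=0$. The sum over $i$ is $\widehat\varphi(x)$. ∎

## D Proof of Theorem 2

Let $T_j$ be the map that soft-thresholds a vector at its $(j+1)$-st largest magnitude, taken to be zero if $j\ge N$. It maps $\mathbb R^N$ into $\Sigma_j$, fixes $\Sigma_j$, and is $(1+\sqrt N)$-Lipschitz. By sorting, it is a bias-free ReLU network of size $O(N^2)$. Write $\|v\|_{(j)}$ for the norm of the $j$ entries of $v$ that are largest in magnitude.

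Increasing $\rho$ if necessary, assume $\rho\ge1/(2000\sqrt s)$. Put $k=\lceil10^6\rho^2s\rceil$ and $s'=\lfloor3s/2\rfloor$, so that $s'+k\le2s$. Let $\mathcal D$ be a union of $\frac12$-nets of the unit spheres of all $k$-dimensional coordinate subspaces. We may take $|\mathcal D|\le(5eN/k)^k$, and we have $\max_{u\in\mathcal D}\langle v,u\rangle\ge\frac12\|v\|_{(k)}$.

Let $y=F(x)$, and suppose we have computed $x_0\in\Sigma_{s'}$ with $\|x-x_0\|\le r$. Initially $x_0=0$ and $r=1$. We halve $r$ in three steps.

First, for $u\in\mathcal D$, the points $x$, $x_0$ and $x_0+ru$ lie in $\Sigma_{2s}$. The map $F$ preserves their squared distances up to a factor $1\pm3\rho$, so polarization gives
$$\big|r^{-1}\langle y-F(x_0),F(x_0+ru)-F(x_0)\rangle-\langle x-x_0,u\rangle\big|\le9\rho r .$$
A product of two numbers in $[-2,2]$ can be approximated to within $\eta$ by a ReLU network of size $O(\log(1/\eta))$ [17, Proposition 3]. After scaling both vectors by $1/r$, we can thus compute numbers $\beta_u$ within $10\rho r$ of $\langle x-x_0,u\rangle$.

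Second, run gradient descent from $0$, with step $1/|\mathcal D|$, on
$$\mathcal L(w)=\tfrac12\sum_{u\in\mathcal D}(\beta_u-10\rho r-\langle w,u\rangle)_+^2 .$$
Each step is a ReLU layer. The function $\mathcal L$ is convex, has a $|\mathcal D|$-Lipschitz gradient, and vanishes at $x-x_0$. After $J=\lceil|\mathcal D|/\rho^2\rceil$ steps, the standard convergence bound gives $\mathcal L(w)\le|\mathcal D|r^2/(2J)\le\rho^2r^2/2$.

Put $v=x_0+w-x$. Then $\langle-v,u\rangle\le21\rho r$ for all $u\in\mathcal D$, and so
$$\|v\|_{(3s)}\le2\sqrt{s/k}\,\|v\|_{(k)}\le84\rho r\sqrt{s/k}\le r/10 .$$

Third, set $x_1=T_{s'}(x_0+w)=T_{s'}(x+v)$, and let $\tau$ be the threshold used. At least $s'+1-s\ge s/2$ entries of $v$ have magnitude at least $\tau$, so $\tau\sqrt{s/2}\le\|v\|_{(3s)}$. The vector $x_1-x$ has at most $5s/2$ nonzero entries, and its $j$-th entry is at most $|v_j|+\tau$ in magnitude. Therefore
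$$\|x_1-x\|\le(1+\sqrt5)\|v\|_{(3s)}\le r/2 .$$

One round uses $|\mathcal D|+1$ gates and $(mN|\mathcal D|)^C$ nodes and edges. We need $\lceil\log_2(1/\epsilon)\rceil$ rounds. Since either $k=1$ or $k\le2\cdot10^6\rho^2s$, the stated bound follows. ∎

## E Proof of Theorem 3

The following lemma adapts the argument of [14, 15].

**Lemma 4.** *Let $u_1,\dots,u_M$ be unit vectors at pairwise distances greater than $\frac23$, let $y_1,\dots,y_M$ be fixed vectors, and let $L\ge2$. Suppose that for at least half of the permutations $\pi$ of $[M]$ we have an $L$-Lipschitz map $F_\pi$ with $F_\pi(0)=0$ and $F_\pi(u_z)=y_{\pi(z)}$. Suppose that one procedure, of unrestricted cost, evaluates $F_\pi(x)$ using at most $L$ values of $\pi$. If each $F_\pi$ has a network with $F_\pi$-gates, of size at most $W$, that recovers every $u_z$ to within $\frac14$, then $M\le(WL)^C$.*

*Proof.* On the inputs $y_z$, all node values and their sensitivities to the parameters are bounded by $(2^WL)^{CW}$. Rounding the parameters to $(WL)^C$ bits therefore keeps the error below $\frac13$, which still identifies $z$. So there is $Q\le(WL)^C$ such that each of these permutations is inverted everywhere by one of $2^Q$ deterministic procedures, using at most $Q$ queries.

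Put $n=\lceil4\sqrt M\rceil$. If $n(Q+1)>M$, we are done. Otherwise repeat the following $n$ times: select the smallest index not yet crossed out, run the inverter on it, and cross out that index and all answers received. Let $S$ be the set of selected indices.

We claim that $\pi$ is determined by the inverter, the sets $S$ and $\pi^{-1}(S)$, and the values of $\pi$ outside $\pi^{-1}(S)$. Simulate the inverter on the indices $i\in S$ in increasing order. A query with an unknown answer must be $\pi^{-1}(i)$, because later members of $S$ were not crossed out. If no such query occurs, the simulation finishes and outputs $\pi^{-1}(i)$.

Consequently $M!/2\le2^Q\binom Mn^2(M-n)!$, and so
$$2^{Q+1}\ge n!\Big/\binom Mn\ge\Big(\frac{n^2}{e^2M}\Big)^n\ge2^n .$$
Thus $Q+1\ge4\sqrt M$. ∎

Now set
$$\kappa=\lfloor c_1\rho^2s/\log^6(1/\rho)\rfloor,\tag{6}$$
with $c_1$ small enough that the distortion in Theorem 1(b) is at most $\rho/3$. If $\kappa=0$, any linear JL embedding proves the theorem, since every inverse has $N$ output nodes. Otherwise, the hypothesis $N\ge C\rho^{-5}s$ lets us apply Proposition 1. It gives a $\kappa$-expanding family of size $M\ge(N/s)^{c\kappa}$.

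Let $A$ be an $m\times2N$ matrix with independent entries $\pm1/\sqrt m$. It preserves norms up to $1\pm\rho/3$ on a given $4s$-dimensional subspace, except with probability at most $2(C/\rho)^{4s}e^{-c\rho^2m}$ [18, Lemma 5.1]. Note that $\rho^{-2}\le s$ here. By Theorem 1(c) and a union bound over pairs of subspaces, some $m\le C\rho^{-2}s\log N$ makes $A$ a $\rho/3$-JL embedding of $E_\pi(\Sigma_{2s})$ with probability at least $\frac12$, for each $\pi$.

By averaging, one matrix $A$ works for at least half of the permutations. For these, the map
$$F_\pi=A\circ E_\pi\circ T_{2s}\tag{7}$$
is a $\rho$-JL embedding of $\Sigma_{2s}$, is $C\sqrt N$-Lipschitz on $\mathbb R^N$, and sends $u_z$ to $A(0,u_{\pi(z)})$. Evaluating it requires at most $Cs^2$ values of $\pi$. Since $W\ge N$, Lemma 4 shows that some $F_\pi$ requires $W\ge M^c$. ∎

## F Proof of Theorem 4

Take $\kappa$ as in (6) and $p=\lceil3/\delta\rceil$. Let $q$ be the largest power of two with $sq^p\le N$. For large $K$ we have $q\ge s$ and $\log q\ge c_\delta\log N$. In the notation of Proposition 2,
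$$\frac{\kappa}{hp}\ge c_\delta\frac{\rho^{2+2\delta/3}s}{\log^8(1/\rho)}\ge c'_\delta\,\rho^{2+\delta}s .$$
The index strings are therefore long enough to hold the inputs and outputs of $\pi$, padded with zeros. Let $\mathcal Z_0$ be the set of padded inputs. Define $F$ by (7), with a matrix $A$ that works for this $\pi$. Then (a) holds. It remains to implement $F$ and to prove (b).

**Computing the closure.** Cut $[3,\infty)$ at all fractions with denominator at most $8s$. Inside each resulting interval, sets of different sizes cannot tie in the definition of $v_\Lambda(Y)$. So the maximizer is unique and does not depend on $\Lambda$ there. We show how to compute it in polynomial time at the midpoint.

Start with $Z=\emptyset$. At every stage, let $Y^*$ consist of $Y$ and all points lying in at least two sets $\Gamma_z$, $z\in Z$. While some $z\in\mathcal Z_0\setminus Z$ has $|\Gamma_z\cap Y^*|>3\kappa$, add one such index to $Z$.

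As long as $|Z|\le\ell$, we have $|Y^*|\le|Y|+\kappa|Z|$, and (3) gives $3\kappa|Z|\le|Y|+2\kappa|Z|$. Hence $|Z|\le4s/\kappa<\ell$ and $|Y^*|\le8s$ throughout. Proposition 2(b) can therefore carry out each step.

We claim that at termination $X=X_\Lambda(Y)$ is contained in $Y^*$. Let $Z'$ be the set of indices outside $Z$ that are active for $X$, so $|Z'|<\ell$. Every $j\in X\setminus Y^*$ lies in at least three active sets, since otherwise deleting $j$ would increase the objective. At most one of these sets is indexed by $Z$, so at least two are indexed by $Z'$. Expansion now gives
$$\sum_{z\in Z'}|\Gamma_z\cap(X\setminus Y^*)|\le2\kappa|Z'|.$$
But each summand exceeds $5\kappa-3\kappa=2\kappa$. So $Z'$ is empty, and hence so is $X\setminus Y^*$.

On subsets of $Y^*$, only the known indices in $Z$ contribute to $G$. We thus obtain $X_\Lambda(Y)$ by minimizing the explicit submodular function $\Lambda|X\setminus Y|-G(X)$ over $Y\subseteq X\subseteq Y^*$. This takes polynomial time [19].

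**The forward network.** For each fixed $\Lambda$, circuits of size $\mathrm{poly}(N,V)$ now compute the following integer vectors from $Y$, where $X=X_\Lambda(Y)$:
$$\mathbf 1_X,\qquad\sum_z(|\Gamma_z\cap X|-5\kappa)_+\mathbf 1_{\Gamma_z},\qquad\sum_z(|\Gamma_z\cap X|-5\kappa)_+\mathbf 1_{\Gamma_{\pi(z)}}.$$
Proposition 3 implements their Lovász extensions exactly. For $i<I$ we have $\lambda_i\le Cs$, so each expectation over $\Lambda$ is a sum over $\mathrm{poly}(s)$ intervals with fixed weights. Composing the $I$ stages gives both sums in (1). Adding $T_{2s}$ and $A$ gives a bias-free network of size $\mathrm{poly}(N,V)$ for $F$.

**The reduction.** Let $\Psi$ have size $W$ and $\frac14$-invert $F$. Note that $W\ge\max\{m,N\}$. From $\pi(z)$ alone we can compute $F(u_z)=A(0,u_{\pi(z)})$. Evaluating $\Psi$ there with $\mathrm{poly}(W)$ bits of precision gives a vector within $\frac13$ of $u_z$.

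Let $X$ be the set of coordinates at which this vector exceeds $1/(2\sqrt s)$. Then $|X\triangle\Gamma_z|\le4s/9$. So $|X\cap\Gamma_z|\ge5s/9$, while every other member of the family meets $X$ in at most $4s/9+2\kappa<5s/9$ points. Proposition 2(b) therefore recovers $z$, and the whole circuit has size $\mathrm{poly}(W)$. ∎

## G Proof of Proposition 4

Two rounds of the procedure in Appendix D give the upper bound.

For the lower bound, let $k=\lfloor c\rho^2s\rfloor$ and $q=\lfloor N/s\rfloor$. Choose one random set $\Gamma$ as in Proposition 1, and put $u=\mathbf 1_\Gamma/\sqrt s$. For $x\ge0$, let $g(x)$ be the sum of the entries of $x$ on $\Gamma$ with the $k$ largest omitted. The omitted sum is $\sqrt k$-Lipschitz. Hence $t(x)=\frac{\sqrt s}{s-k}(g(x_+)-g(x_-))$ satisfies (2) with $\alpha=C\sqrt{k/s}$ and $B=C$.

By Lemma 1, the map $F(x)=(\bar x-t(\bar x)u,\,t(\bar x))$, where $\bar x=T_{2s}(x)$, is a $\rho$-JL embedding of $\Sigma_{2s}$. It satisfies $F(u)=(0,1)$ for every $\Gamma$. Moreover $F(x)=(\bar x,0)$ unless $\operatorname{supp}\bar x$ meets $\Gamma$ in more than $k$ points.

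Run a $Q$-query algorithm on the input $(0,1)$, answering each query by $(\bar x,0)$. Consider the $Q$ supports, together with the set of output coordinates exceeding $1/(2\sqrt s)$. These sets are independent of $\Gamma$. The run against $F$ can succeed only if one of them has size at most $2s$ and meets $\Gamma$ in more than $k$ points. For each set this has probability at most $\binom{2s}{k}q^{-k}\le q^{-k/2}$. Thus $Q+1\ge\frac12q^{k/2}$. ∎

## H Proof of Proposition 5

Let $\theta=c\rho^2$ and $J=\lceil9/\theta\rceil$. We may assume $\theta n\ge C$, as the bound is otherwise trivial. By Hoeffding's inequality and [18], normalized random sign vectors provide $M\ge e^{c\theta n}$ unit vectors $a_z\in\mathbb R^n$ with two properties: $\langle a_z,a_{z'}\rangle^2\le\theta$ for $z\ne z'$, and any $2J$ or fewer of them have a Gram matrix of norm at most $2$. Set
$$u_z=a_za_z^T,\qquad w_z=\frac{(a_z,a_z)}{\sqrt2},\qquad H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$
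so that $w_z^TH(X)w_z=\langle u_z,X\rangle$. We replace trimming by its spectral analogue:
$$b_z(H)=\min_{\tau\ge0}\big\{\theta\tau+w_z^T(H-\tau\,\mathrm{Id})_+w_z\big\},\qquad t_z(X)=\frac{\langle u_z,X\rangle-b_z(H(X))+b_z(-H(X))}{1-\theta}.$$

If the projection of $w_z$ onto the range of $H(X)$ has squared norm at most $\theta$, then both minima are attained at $\tau=0$, and $t_z(X)=0$. When $\operatorname{rank}X\le2$, this range has dimension at most $4$. The Gram bound then shows that fewer than $J$ of the $t_z(X)$ are nonzero. Direct evaluation gives $t_z(u_z)=1$ and $t_{z'}(u_z)=0$ for $z'\ne z$.

Let $X,X'$ have rank at most two. Let $\Pi$ project onto the sum of the ranges of $H(X)$ and $H(X')$, which has dimension at most $8$. We claim that on symmetric matrices supported on this subspace, $b_z$ has Lipschitz constant at most
$$\theta+\sqrt{2\theta}\,\|\Pi w_z\|.\tag{8}$$

Work in this subspace, and let $\tau$ be optimal for $H$. Optimality implies that the component of $w_z$ in the eigenspaces above $\tau$ has squared norm at most $\theta$. Perturb $H$ by $\eta\Delta$, where $\|\Delta\|_F=1$, and use the competitor $\tau+\eta$. The matrix $H-\tau\,\mathrm{Id}$ then moves in the direction $\Delta-\mathrm{Id}\preceq0$.

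In an eigenbasis, the directional derivative of the positive part has the following form [20]. Entries with at least one index in the positive eigenspace are multiplied by numbers in $[0,1]$. The kernel block is replaced by its positive part, which here is zero. All other entries vanish. The term $-\mathrm{Id}$ contributes a nonpositive amount, so Cauchy–Schwarz bounds the upper directional derivative of $b_z$ by (8). Since $b_z$ is continuous, the claim follows.

By (8), the first condition in (2) holds with $\alpha=C\sqrt\theta$. For the second, at most $2J$ indices have $t_z(X)\ne t_z(X')$, and each has $\|\Pi w_z\|^2>\theta$. For these, (8) gives
$$|t_z(X)-t_z(X')|\le C\|\Pi w_z\|^2\|X-X'\|_F .$$
The Gram bound gives $\sum\|\Pi w_z\|^2\le16$ over these indices, so $B=C$. By Lemma 1 with $\mu=\theta$, formula (1) defines a $\rho$-JL embedding for every permutation $\pi$.

Extend this map to all matrices by first soft-thresholding the singular values at the third largest one. The extension is $C\sqrt n$-Lipschitz and uses at most $J\le n$ values of $\pi$. Since $W\ge n$, Lemma 4 gives a permutation for which $W\ge M^c\ge\exp(c\rho^2n)$. ∎
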